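# Robust Stochastic Principal Component Analysis with Extra Dimensions: Linear Memory and a Fast Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fitting of a subspace under a robust loss, from one pass over i.i.d. samples of an arbitrary distribution on the unit ball of $\mathbb R^D$. The benchmark is the best $d$-dimensional subspace, and the output may be larger by a constant factor. For least absolute deviations and any fixed $\gamma>0$, we give an algorithm that stores $O(Dd)$ real numbers and returns a subspace of dimension $\lceil(2+\gamma)d\rceil$. After $T$ samples, its expected risk exceeds the benchmark by $O(d\log^5(DT)/T)$. No inlier model, spectral gap or good initialization is needed, and the memory does not grow with the accuracy. The result extends to concave losses of the squared distance that grow at least like its $r$-th power, with $1/r$ in place of $2$. For large $D$ the rate is optimal up to logarithmic factors. Under the Small Set Expansion Hypothesis, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves vanishing excess risk for least absolute deviations with a factor below $2$.

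## 1 Introduction

Principal Component Analysis (PCA) fits a $d$-dimensional subspace to data in $\mathbb R^D$ by minimizing the mean squared distance. Stochastic algorithms solve this problem in one pass with $O(Dd)$ memory [1, 2], which is the order needed to write down the answer.

Squared distances give great influence to outliers. A standard remedy is to minimize

$$R(S)=\mathbb E_{x\sim\mathcal D}\,\varphi\big(\operatorname{dist}(x,S)^2\big),\qquad R_d=\min_{\dim L=d}R(L), \tag{1}$$

for a concave function $\varphi$. The choice $\varphi(s)=\sqrt s$ gives least absolute deviations. The problem is then non-convex, and its batch version is NP-hard [3].

Goes, Zhang, Arora and Lerman [7] sought robust methods that keep the memory and running time of stochastic PCA. They proposed gradient, incremental and online algorithms. The first two kinds come without a guarantee. The third has a bound of $\sqrt{d(D-d)/T}$, but this bound concerns a convex relaxation of (1), and the iterates may require $D^2$ memory. This leaves their main question open: can an algorithm with the memory of stochastic PCA provably match the best robust subspace?

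In this paper we show that it can, if the output has a constant factor more dimensions. We assume throughout that $\mathcal D$ is supported on the unit ball. This holds after the spherical normalization recommended in [7]. Nothing else is assumed about $\mathcal D$.

For least absolute deviations, Theorem 3.1 gives a one-pass algorithm with $O(Dd)$ memory whose output $\hat S$ has dimension $3d$ and satisfies

$$\mathbb E\,R(\hat S)\le R_d+O\big(d\log^5(DT)/T\big).$$

Any dimension above $2d$ may be used, at a price polynomial in the inverse relative slack. The bound has three notable features.

- The coefficient of $R_d$ is one, and neither the memory nor the output dimension depends on the accuracy.
- The rate is $1/T$, up to logarithms, however large $R_d$ is. With exactly $d$ dimensions, no estimator beats $1/\sqrt T$ in general, already for $d=1$.
- The ambient dimension enters only through a logarithm.

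Section 2 reviews earlier work. Section 3 presents the algorithm and its analysis. Section 4 gives two short lower bounds, which explain the rate and the condition on the dimension.

## 2 Review of Relevant Work

### 2.1 Robust Subspace Fitting

GMS [21] and REAPER [10] are convex relaxations over $D\times D$ matrices. They recover an underlying subspace under conditions on the inliers and outliers, as does non-convex gradient descent [13]. Diakonikolas et al. [6] estimate the top component from a stream with nearly linear memory, for well-behaved inliers and a small fraction of outliers.

The closest guarantees without such conditions come from subspace approximation. For the loss $\operatorname{dist}^p$ with $p\ge1$, Deshpande and Varadarajan [5] find a subspace of dimension $\operatorname{poly}(d/\varepsilon)$ with cost within a factor $1+\varepsilon$ of the optimum. Clarkson and Woodruff [3] treat M-estimators of at least linear growth. They also obtain dimension exactly $d$ for $1\le p<2$, in time exponential in $\operatorname{poly}(d/\varepsilon)$. For the same $p$, Woodruff and Yasuda [19] give coresets of $\tilde O(d\varepsilon^{-4/p})$ points, including online constructions; see [12] for a recent improvement in the coreset size.

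These results concern relative error on worst-case data sets, so they are not directly comparable with an excess risk. In all of them, the number of stored vectors grows polynomially in $1/\varepsilon$.

### 2.2 Stochastic Approaches for PCA

Incremental PCA [2] adds each sample to a low-rank matrix and truncates the result. Its robust version in [7] first reweights the sample using a scatter estimate. We follow this pattern and combine it with several known ideas.

Our weights lie between those of PCA and those of Tyler's estimator [18]. A low-rank-plus-identity scatter matrix appears in [20]. Subtracting the last retained eigenvalue comes from Frequent Directions [11]. Our control of the step size adapts the contraction argument for Lewis weights [4]. The inner loop is the block power method with fresh batches [14, 9], followed by a Nyström approximation [17]. Gap-free guarantees for streaming PCA appear in [1]. We need a multiplicative guarantee, which we prove directly.

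## 3 A Robust Incremental Algorithm

We write $P_S$ for the orthogonal projector onto a subspace $S$, or onto the range of a matrix $S$, and $P_S^\perp=I-P_S$. Eigenvalues $\lambda_i$ are in decreasing order, and $\langle X,Y\rangle=\operatorname{tr}(XY)$. For $\Sigma\succ0$, let $\|X\|_\Sigma=\|\Sigma^{-1/2}X\Sigma^{-1/2}\|$.

### 3.1 The Losses

A *loss of index* $r\in(0,1]$ is a concave nondecreasing function $\varphi$ on $[0,1]$ such that $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi(s)/s^r$ is nondecreasing. The following are examples, after normalization.

| Loss | Index $r$ |
|---|---|
| $\operatorname{dist}^p$, $0<p\le 2$ | $p/2$ |
| Huber and pseudo-Huber | $1/2$ |
| Cauchy, $\log(1+s/b)$ | $1/((1+b)\log(1+1/b))$ |

Losses that are constant on an interval are excluded. The weight $w(s)=\varphi(s)/s$ is nonincreasing. For $s\in(0,1]$ and $a\in[0,1]$, the definition gives

$$\varphi(s)\min\{a/s,(a/s)^r\}\le\varphi(a)\le\varphi(s)\max\{a/s,(a/s)^r\}. \tag{2}$$

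In particular, $s\le\varphi(s)\le s^r$, and $w(s/b)\le b^{1-r}w(s)$ for $b\ge1$. Since $t^r\le1+r(t-1)$, (2) also gives

$$\varphi(a)\le\varphi(s)-r\,w(s)\,u+w(s)\,v\quad\text{if } s-a=u-v\text{ with } u,v\ge0. \tag{3}$$

### 3.2 The Update and Its Guarantee

Fix an output dimension $k$ with $d/r<k<D$, and let $g=r-d/k>0$. The state consists of a step size $\eta$ and a matrix $A\succeq0$ of rank at most $k-1$. Put

$$\Sigma=I+A,\qquad s(x)=x^\top\Sigma^{-1}x,\qquad G=\mathbb E\big[w(s(x))\,xx^\top\big],\qquad \ell=\mathbb E\,\varphi(s(x)),$$

where $x=0$ contributes zero. Given $T\ge2$ samples, set

$$\Lambda=\log(DT),\qquad \tau=\frac{rg}{2400},\qquad \nu=30\tau^2,\qquad J=\lceil\Lambda/\tau^2\rceil,\qquad q=18J,$$

$$\xi=\frac{\tau^2}{8q},\qquad n=\Big\lfloor\frac{T}{J(q+1)}\Big\rfloor,\qquad \bar\eta=\frac{\tau^2\xi^2n}{72\Lambda}.$$

If $\bar\eta\le\tau$, return any $k$-dimensional subspace. Otherwise start from $A=0$ and $\eta=\tau$, and perform at most $J$ rounds of the following steps.

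1. For $j=1,\dots,q+1$, a fresh batch of $n$ samples defines
$$B_j=\tau^2I+A+\frac\eta n\sum_{x\in\text{batch }j}w(s(x))\,xx^\top .$$
Draw a standard Gaussian $\Omega\in\mathbb R^{D\times k}$. Compute an orthonormal basis $U$ of the range of $B_q\cdots B_1\Omega$, one factor at a time.

2. Compute $Y=B_{q+1}U$. Let $S$ be its range, let $N=Y(U^\top Y)^{-1}Y^\top$, and let $\mu=\lambda_k(N)$.

3. With $c=(1-r)\mu+\nu$, set
$$A'=\frac{N-\mu P_S}{1+c},\qquad \eta'=\eta\,e^{r\tau/2-4\mu}. \tag{4}$$

4. If $\eta'\ge\bar\eta$, stop and return $S$. Otherwise continue from $(A',\eta')$.

If the algorithm never stops in step 4, it returns the subspace $S$ of a random round. Each round is chosen with probability proportional to the step size used in it.

**Theorem 3.1.** *Let $\varphi$ be a loss of index $r$, let $d/r<k<D$, and put $g=r-d/k$. For every distribution on the unit ball, the algorithm reads at most $T$ i.i.d. samples, once each, and returns a $k$-dimensional subspace $\hat S$ with*

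$$\mathbb E\,R(\hat S)\le R_d+\frac{C}{(rg)^{13}}\cdot\frac{d\log^5(DT)}{T},$$

*where $C$ is an absolute constant. It stores $O(Dk)$ real numbers. It uses $O(Dk)$ operations per sample, and $O(Dk^2)$ further operations for each of its $O((rg)^{-4}\log^2(DT))$ batches.*

We work in exact arithmetic. An evaluation of $\varphi$ counts as one operation, and a $k\times k$ eigendecomposition as $O(k^3)$.

The proof rests on a balance. Subtracting $\mu$ in (4) loses about $\mu d$ against the best $d$-dimensional subspace. The $k$ directions of $S$ gain about $r\mu k$. The rule for $\eta$ ensures that either $\eta$ becomes large, which certifies a small excess risk, or $\mu$ is of order $r\tau$ on average. In the second case, the surplus $\mu(rk-d)$ pays for all sampling and approximation errors, which are $O(\tau^2k)$ per round.

### 3.3 Comparison with a Fixed Subspace

Fix a $d$-dimensional subspace $L$, and let the columns of $V$ be an orthonormal basis of $L^\perp$. Define

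$$\Theta=V^\top\Sigma V,\qquad h=\operatorname{tr}(\Theta^r-I),\qquad m=\operatorname{tr}(I-\Sigma^{-1}),$$

$$\Psi(\Sigma)=\log\det\Sigma-\frac hr,\qquad \nabla=\Sigma^{-1}-V\Theta^{r-1}V^\top .$$

Here $\nabla$ is the gradient of $\Psi$. Note that $\Theta\succeq I$, $h\ge0$, $0\le m\le k$ and $\Psi(I)=0$.

**Lemma 3.2.** *The following hold.*

*(a) $\ell-R(L)\le\langle G,\nabla\rangle\le d\,\|G\|_\Sigma$.*

*(b) $\langle I+(1-r)A,\nabla\rangle\le d-rm$ and $\langle A,\nabla\rangle\le k-h$.*

*(c) $\nabla\succeq-A$, $\|\nabla\|\le1$ and $\operatorname{rank}\nabla\le2k$. For symmetric $E$, $|\langle E,\nabla\rangle|\le(d+h)\|E\|_\Sigma$.*

*(d) $\Psi(\Sigma)\le d\log\|\Sigma\|$.*

*(e) If $\Gamma$ is symmetric, has rank at most $2k$, and $\|\Gamma\|_\Sigma\le1/2$, then*
$$\Psi(\Sigma+\Gamma)-\Psi(\Sigma)\ge\langle\Gamma,\nabla\rangle-2k\|\Gamma\|_\Sigma^2 .$$

*Proof.* Let $\theta_j\ge1$ be the eigenvalues of $\Theta$. At most $k$ of them differ from $1$. The matrix $\Sigma^{1/2}\nabla\Sigma^{1/2}$ has the eigenvalue $1$ with multiplicity $d$, and its other eigenvalues are $1-\theta_j^r\le0$. This proves the second inequality in (a), and the rank bound and last claim in (c). The rest of (c) follows from $-A\preceq\Sigma^{-1}-I\preceq\nabla\preceq I$ and $\Sigma^{-1}-I\succeq-I$.

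For the first inequality in (a), take $x\ne0$. Put $z=V^\top x$, $a=\|z\|^2=\operatorname{dist}(x,L)^2$ and $s=s(x)$. Since $V\Theta^{-1}V^\top\preceq\Sigma^{-1}$, we have $z^\top\Theta^{-1}z\le s$. Hölder's inequality and $\Theta\succeq I$ give

$$z^\top\Theta^{r-1}z\le\min\{a,\ s^{1-r}a^r\}.$$

By (2), $w(s)\,z^\top\Theta^{r-1}z\le\varphi(a)$. Now take expectations and use $\langle G,\Sigma^{-1}\rangle=\ell$.

For (b), write $I+(1-r)A=(1-r)\Sigma+rI$. Then

$$\langle I+(1-r)A,\nabla\rangle=D-rm-\sum_{j=1}^{D-d}\big((1-r)\theta_j^r+r\theta_j^{r-1}\big).$$

Each summand is at least $1$ by the weighted AM–GM inequality. Also, $\langle A,\nabla\rangle=m-\sum_j(\theta_j^r-\theta_j^{r-1})\le k-h$.

For (d), we have $h/r\ge\log\det\Theta$, and interlacing gives $\det\Sigma\le\|\Sigma\|^d\det\Theta$.

For (e), use the concavity of $\Theta\mapsto\operatorname{tr}\Theta^r$, and apply $\log(1+t)\ge t-t^2$ to the eigenvalues of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. □

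### 3.4 The Power Iteration

Let $B=\tau^2I+A+\eta G$ be the common mean of the matrices $B_j$, and write $\hat B=B_{q+1}$. The matrix $B$ may be badly conditioned and need not have a spectral gap.

**Lemma 3.3.** *Suppose that $\eta\le\bar\eta$ and $\tau<\bar\eta$. Conditionally on the earlier rounds, with probability at least $1-(q+3)T^{-3}$,*

$$e^{-\xi}B\preceq\hat B\preceq e^\xi B,\qquad P_U^\perp\hat BP_U^\perp\preceq(1+\tau)\mu P_U^\perp,\qquad \|P_U-P_S\|_F\le2\tau\sqrt k. \tag{5}$$

*Proof.* We use the matrix Chernoff inequality [16]. If independent $D\times D$ matrices $0\preceq X_i\preceq bI$ satisfy $\sum_i\mathbb EX_i=I$, then for $0\le t\le1$,

$$\Pr\Big(\Big\|\sum_iX_i-I\Big\|>t\Big)\le2De^{-t^2/(3b)}.$$

Since $B\succeq\tau^2\Sigma$, we have $w(s(x))\,x^\top B^{-1}x\le\tau^{-2}$. So $B^{-1/2}B_jB^{-1/2}$ is such a sum, with

$$b=\frac{1+\eta/\tau^2}{n}\le\frac{2\bar\eta}{\tau^2n}=\frac{\xi^2}{36\Lambda}.$$

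Taking $t=\xi/2$, we obtain

$$e^{-\xi}B\preceq B_j\preceq e^\xi B\qquad(1\le j\le q+1), \tag{6}$$

except with probability $(q+1)T^{-3}$. Fix batches for which (6) holds.

*Growth of vectors.* Let $\rho(u)=u^\top Bu/\|u\|^2$. The sequence $i\mapsto u^\top B_j^iu$ is log-convex. Hence $\|B_ju\|/\|u\|$ lies between the Rayleigh quotients of $B_j$ at $u$ and at $B_ju$. By (6),

$$e^{-\xi}\rho(u)\le\frac{\|B_ju\|}{\|u\|}\le e^\xi\rho(B_ju).$$

In particular, each multiplication lowers $\rho$ by a factor of at most $e^{2\xi}$. Let $M=B_q\cdots B_1$. Multiplying the $q$ growth factors gives, for every $u\neq0$,

$$e^{-q\xi}\rho(u)\le\Big(\frac{\|Mu\|}{\|u\|}\Big)^{1/q}\le e^{q\xi}\rho(Mu). \tag{7}$$

The same holds for $M^\top$. By (7) and the Courant–Fischer theorem, the singular values $\sigma_i$ of $M$ satisfy

$$e^{-q\xi}\lambda_i(B)\le\sigma_i^{1/q}\le e^{q\xi}\lambda_i(B). \tag{8}$$

*The random start.* Let the columns of $Q$ be the top $k$ right singular vectors of $M$. Let $\zeta$ be the cosine of the largest principal angle between the ranges of $Q$ and $\Omega$. Then $\zeta\ge\sigma_{\min}(Q^\top\Omega)/\|\Omega\|_F$.

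The matrix $Q^\top\Omega$ is standard Gaussian, because $\Omega$ is independent of $M$. The distance of each row from the span of the others is distributed as $|\mathcal N(0,1)|$, so $\Pr(\sigma_{\min}(Q^\top\Omega)\le t)\le k^{3/2}t$. With Markov's inequality for $\|\Omega\|_F^2$, this gives $\zeta\ge(DT^3)^{-3}$ except with probability $2T^{-3}$. On this event,

$$\epsilon:=2q\xi+q^{-1}\log(1/\zeta)\quad\text{satisfies}\quad \epsilon+2\xi\le\tau^2.$$

For $i\le k$, consider the vectors $v$ in the range of $\Omega$ for which $Q^\top v$ is supported on the first $i$ coordinates. They form an $i$-dimensional space, on which $\|Mv\|\ge\zeta\sigma_i\|v\|$. Its image under $M$ lies in the range of $U$. Thus (7) and (8) give

$$\lambda_i(U^\top BU)\ge e^{-\epsilon}\lambda_i(B)\qquad(i\le k). \tag{9}$$

If $U^\top u=0$, then $v=M^\top u$ is orthogonal to the range of $\Omega$. The orthogonal complements of the two ranges have the same largest angle, so $\zeta\|v\|\le\|P_Q^\perp v\|\le\sigma_{k+1}\|u\|$. Now (7) for $M^\top$ and (8) give

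$$P_U^\perp BP_U^\perp\preceq e^\epsilon\lambda_{k+1}(B)P_U^\perp. \tag{10}$$

*Conclusion.* Since $U^\top NU=U^\top\hat BU$, (6) and (9) imply $\mu\ge e^{-\epsilon-\xi}\lambda_k(B)$. Together with (10) and $e^{2\epsilon+2\xi}\le1+\tau$, this proves the second claim.

Let $\alpha_i$ be the principal angles between $S$ and the range of $U$. Then

$$\prod_i\cos\alpha_i=\frac{\det(U^\top\hat BU)}{\det(U^\top\hat B^2U)^{1/2}}\ge\frac{\prod_{i\le k}e^{-\epsilon-\xi}\lambda_i(B)}{\prod_{i\le k}e^{\xi}\lambda_i(B)}\ge e^{-k\tau^2}.$$

Therefore $\|P_U-P_S\|_F^2=2\sum_i\sin^2\alpha_i\le-4\sum_i\log\cos\alpha_i\le4k\tau^2$. □

### 3.5 One Round

Primes denote quantities after the update. The algorithm maintains the invariant

$$\eta G\preceq\tau\Sigma. \tag{11}$$

It holds initially, since $G\preceq I$ when $\Sigma=I$.

**Lemma 3.4.** *Suppose that (5) and (11) hold in a round. Then $\eta'G'\preceq\tau\Sigma'$ and $\Sigma'\preceq\Sigma+\eta G+\tau^2I$. Moreover, with $F(\Sigma)=\Psi(\Sigma)-r\log\det\Sigma$,*

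$$\eta\big(R(S)-R(L)\big)\le F(\Sigma')-F(\Sigma)-\mu gk+290\tau^2k. \tag{12}$$

*Proof.* Let $\Xi=\hat B-N$. This is a Schur complement, so $\Xi\succeq0$ and $\Xi U=0$. By (5),

$$0\preceq\Xi\preceq(1+\tau)\mu P_U^\perp .$$

On $\ker A$, which has dimension at least $D-k+1$, (11) bounds the Rayleigh quotient of $B$ by $\tau+\tau^2$. Hence $\mu\le\lambda_k(\hat B)\le2\tau$ and $c\le3\tau$.

*Step 1: the invariant.* We have $(1+c)A'=\hat B-\Xi-\mu P_S$. Since $e^\xi\le1+c$, this gives $A'\preceq B$. It also gives

$$(1+c)\Sigma'\succeq I+e^{-\xi}B-3\mu I\succeq(e^{-\xi}-3\mu)(\Sigma+\eta G).$$

Consequently,

$$(1-4\mu-2\nu)(\Sigma+\eta G)\preceq\Sigma'\preceq\Sigma+\eta G+\tau^2I\preceq(1+\tau+\tau^2)\Sigma. \tag{13}$$

The upper bound shows that $s'(x)\ge s(x)/(1+\tau+\tau^2)$. Therefore $G'\preceq(1+\tau+\tau^2)^{1-r}G$. Also, (11) gives $\eta G\preceq\frac{\tau}{1+\tau}(\Sigma+\eta G)$. Combining these facts with the lower bound in (13),

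$$\eta'G'\preceq\frac{e^{r\tau/2-4\mu}(1+\tau+\tau^2)^{1-r}}{(1+\tau)(1-4\mu-2\nu)}\;\tau\Sigma'.$$

Since $4\mu+2\nu\le9\tau$, the logarithm of the fraction is at most $-r\tau/2+143\tau^2$, which is negative. This proves the invariant.

*Step 2: a decomposition of the update.* Let $\Gamma=A'-A$. It has rank at most $2k$, and $\|\Gamma\|_\Sigma\le9\tau$ by (13). Rearranging (4) gives

$$\Gamma=\eta G-\mu I-cA+Z+E, \tag{14}$$

where

$$Z=\mu P_S^\perp-\Xi,\qquad E=\hat B-B+\tau^2I-c\Gamma.$$

The three parts of $E$ have $\Sigma$-norm at most $\tau^2$, $\tau^2$ and $27\tau^2$. Thus $\|E\|_\Sigma\le\nu$.

*Step 3: comparing $\ell$ with $R(L)$.* We pair (14) with $\nabla$. Write

$$Z=Z_0+\mu(P_U-P_S)-\tau\mu P_U^\perp,\qquad 0\preceq Z_0=(1+\tau)\mu P_U^\perp-\Xi\preceq2\mu P_U^\perp .$$

Since $A\preceq\hat B$ and $\operatorname{rank}A\le k$, (5) gives $\operatorname{tr}(P_U^\perp A)\le2\mu k$. Lemma 3.2(c) now yields

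$$\langle Z,\nabla\rangle\ge-4\mu^2k-\mu\cdot2\tau\sqrt k\cdot\sqrt{2k}-2\tau\mu k\ge-26\tau^2k.$$

By Lemma 3.2(b) and (c),

$$\langle E-\nu A,\nabla\rangle\ge-\nu(d+h)-\nu(k-h)\ge-60\tau^2k.$$

The remaining terms of (14) are $\eta G-\mu(I+(1-r)A)$, to which Lemma 3.2(a) and (b) apply. The quadratic term in Lemma 3.2(e) is at most $162\tau^2k$. Altogether,

$$\eta\big(\ell-R(L)\big)\le\Psi(\Sigma')-\Psi(\Sigma)+\mu(d-rm)+248\tau^2k. \tag{15}$$

*Step 4: comparing $R(S)$ with $\ell$.* Let the columns of $X$ be an orthonormal basis of $S^\perp$, and put

$$K=\Sigma^{-1}-X(X^\top\Sigma X)^{-1}X^\top,\qquad H=P_S^\perp-X(X^\top\Sigma X)^{-1}X^\top.$$

Both matrices are positive semidefinite, and $\Sigma^{1/2}K\Sigma^{1/2}$ is a projector of rank $k$. Since $s(x)-\operatorname{dist}(x,S)^2=x^\top Kx-x^\top Hx$, (3) gives

$$R(S)\le\ell-r\langle G,K\rangle+\langle G,H\rangle. \tag{16}$$

The range of $N$ is $S$, so $X^\top AX\preceq X^\top\hat BX=X^\top\Xi X\preceq2\mu I$. It follows that

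$$\operatorname{tr}H\le\langle\Sigma,H\rangle=\operatorname{tr}(X^\top AX)\le2\mu k.$$

By (11), $\eta\langle G,H\rangle\le4\tau^2k$.

To bound $\eta\langle G,K\rangle$ from below, we pair (14) with $K$ and use the following estimates.

- Since $X^\top\Gamma X=-X^\top AX\preceq0$, we have $\langle\Gamma,K\rangle\ge\langle\Gamma,\Sigma^{-1}\rangle\ge\log\det\Sigma'-\log\det\Sigma$.
- We have $\operatorname{tr}K\ge\operatorname{tr}\Sigma^{-1}-(D-k)=k-m$ and $\langle A,K\rangle\ge0$.
- Since $X^\top KX\preceq X^\top HX$, we have $\langle Z,K\rangle\le\mu\operatorname{tr}(X^\top KX)\le\mu\operatorname{tr}H\le8\tau^2k$.
- We have $\langle E,K\rangle\le\nu k=30\tau^2k$.

Thus

$$\eta\langle G,K\rangle\ge\log\det\Sigma'-\log\det\Sigma+\mu(k-m)-38\tau^2k.$$

Substitute this into (16), multiplied by $\eta$, and add (15). The terms containing $m$ cancel, and $rk-d=gk$. This proves (12). □

### 3.6 Proof of Theorem 3.1

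If $\bar\eta\le\tau$, the claimed error is at least $1$ for a suitable $C$, and there is nothing to prove. Assume otherwise, so that $n\ge1$, and let $L$ attain $R_d$. By Lemma 3.3, (5) holds in every executed round except with probability $2T^{-2}$. On this event, Lemma 3.4 applies to every round by induction.

Suppose first that the algorithm stops in step 4. The range of $A'$ lies in $S$, so $\operatorname{dist}(x,S)^2\le s'(x)$. Lemma 3.2(a) and the invariant give

$$R(S)\le\ell'\le R_d+d\tau/\bar\eta.$$

Suppose instead that all $J$ rounds pass without stopping, and index them by $t$. The step size starts at $\tau$ and ends below $\bar\eta\le\tau T$. By (4),

$$\sum_t\mu_t\ge\frac{Jr\tau}{8}-\frac{\log T}{4}.$$

Next we bound the final matrix $\Sigma_{\rm end}$. The inequalities $w(s)\le s^{r-1}$ and $s(x)\ge\|x\|^2/\|\Sigma\|$ imply $\|G\|\le\|\Sigma\|^{1-r}$. By (13) and the concavity of $t\mapsto t^r$, each round increases $\|\Sigma\|^r$ by at most $1+\bar\eta$. Hence $\|\Sigma_{\rm end}\|^r\le1+J(1+\bar\eta)\le T$, and Lemma 3.2(d) gives

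$$F(\Sigma_{\rm end})\le(d/r)\log T\le k\log T.$$

Sum (12) over the rounds, using $F(I)=0$ and $rg=2400\tau$:

$$\sum_t\eta_t\big(R(S_t)-R_d\big)\le k\Big(\tfrac54\log T-300\tau^2J+290\tau^2J\Big)<0.$$

In this case, the risk averaged over the final random choice is below $R_d$.

Since risks are at most $1$, the two cases give

$$\mathbb E\,R(\hat S)\le R_d+d\tau/\bar\eta+2T^{-2}.$$

The parameter choices give $\bar\eta\ge c_0\tau^{14}T/\Lambda^5$ for an absolute constant $c_0>0$. This proves the risk bound.

It remains to count resources. We store $A$ through its nonzero eigenvalues and their eigenvectors. Evaluating $s(x)$ and adding a sample's contribution to a product of $B_j$ with a $D\times k$ matrix take $O(Dk)$ operations. No batch is stored. Multiplication by $A$, orthonormalization, and the factorization of $N$ take $O(Dk^2)$ operations per batch. The random round is selected by weighted reservoir sampling, which keeps one additional basis. □

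When several passes are allowed, the number of passes is polylogarithmic in the accuracy.

**Corollary 3.5.** *Under the assumptions of Theorem 3.1, let $\mathcal D$ be uniform on a finite data set and let $0<\varepsilon<1$. A $k$-dimensional subspace with expected risk at most $R_d+\varepsilon$ can be found with $O(Dk)$ memory in $O\big((rg)^{-4}\log^2(D/(rg\varepsilon))\big)$ passes.*

*Proof.* Choose $T$ polynomial in $D/(rg\varepsilon)$ so that the error in Theorem 3.1 is at most $\varepsilon$. Replace each batch average by the average over the data set. Then $B_j=B$, and the proof is unchanged. □

## 4 Lower Bounds

### 4.1 The Number of Samples

**Proposition 4.1.** *Let $D\ge d+2k$ and $T\ge d$, and let $\varphi$ be a loss as in Section 3.1. For every estimator that returns a $k$-dimensional subspace from $T$ samples, there is a distribution on the unit ball with $R_d=0$ and $\mathbb E\,R(\hat S)\ge d/(8T)$.*

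*Proof.* Choose orthonormal vectors $v_1,\dots,v_d$ uniformly at random. Give each of them mass $1/(2T)$, and put the remaining mass at the origin. Each $v_i$ is unobserved with probability at least $1/2$. In that case, given the sample, it is uniform on the unit sphere orthogonal to the observed vectors. Its expected squared distance from $\hat S$ is then at least $1-k/(D-d)\ge1/2$. Use $\varphi(s)\ge s$ and sum over $i$. □

The extra dimensions are needed for this rate. Take $k=d=1$, and give the coordinate vectors $e_1,e_2$ the masses $1/2\pm\theta$. The excess risk of a line $S$ is at least $2\theta\operatorname{dist}(e,S)^2$, where $e$ is the heavier vector. Le Cam's two-point method with $\theta$ of order $T^{-1/2}$ gives a lower bound of order $T^{-1/2}$.

### 4.2 The Output Dimension

The Small Set Expansion Hypothesis [15] states that for every $\beta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish the following cases, given a regular graph on $n$ vertices.

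- *Yes:* some set of $\delta n$ vertices has edge expansion at most $\beta$.
- *No:* every set of $\delta n$ vertices has edge expansion at least $1-\beta$.

Hardt and Moitra [8] used this hypothesis for exact subspace recovery. We adapt their idea of encoding edges as sparse vectors, with stars in place of edges. The notation below is local to this subsection.

**Proposition 4.2.** *Assume this hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $r$ be the largest index of $\varphi$, and let $1\le\kappa<1/r$. There is an $\varepsilon>0$ for which no randomized polynomial-time algorithm, given $d$ and a finite data set in the unit ball, always returns a subspace of dimension at most $\kappa d$ with expected risk at most $R_d+\varepsilon$.*

*Proof.* The function $\varphi(s)/s^{1/\kappa}$ is not nondecreasing. Hence $\kappa s_0\varphi'_-(s_0)<\varphi(s_0)$ for some $s_0\in(0,1)$. By left continuity of $\varphi'_-$, we may take $\sqrt{s_0}$ rational. There are then constants $0<b<\varphi(s_0)/\kappa$ and $C_1$ such that

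$$\varphi(s_0)-\varphi(s_0(1-t))\le bt+C_1t^2\qquad(0\le t\le1). \tag{17}$$

Let $W$ be the transition matrix of the graph, and let $h$ be a large square integer. Choose a uniform vertex $v$, independent uniform neighbors $i_1,\dots,i_h$ of $v$, and independent signs. Set

$$y=h^{-1/2}\sum_{j=1}^h\pm e_{(i_j,j)}\in\mathbb R^{nh},\qquad x=\sqrt{s_0}\,y,\qquad d=\delta nh.$$

For constant $h$, this is the uniform distribution on a data set of polynomial size.

In the Yes case, consider the coordinate subspace indexed by the non-expanding set. It contains $x$ with probability at least $\delta(1-h\beta)$. Thus

$$\varphi(s_0)-R_d\ge\delta(1-h\beta)\varphi(s_0). \tag{18}$$

In the No case, let $\dim S\le\kappa d$, and put

$$t=y^\top P_Sy,\qquad f(i)=h^{-1}\sum_j(P_S)_{(i,j),(i,j)}.$$

Then $0\le f\le1$, $\sum_if(i)\le\kappa\delta n$ and $\mathbb Et\le\kappa\delta$. Given $v$, the mean of $t$ is $(Wf)(v)$. The choice of neighbors contributes at most $(Wf)(v)/h$ to its variance. The signs contribute at most twice this amount, because $P_S^2=P_S$. Therefore

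$$\mathbb Et^2\le\|Wf\|^2/n+3\kappa\delta/h.$$

Choose independent random vertex sets $I_1,I_2$ with inclusion probabilities $f/(3\kappa)$ and $Wf/(3\kappa)$, each of size at most $\lceil\delta n/3\rceil$. Such sets exist by systematic sampling. Assuming $\delta n\ge2$, their union lies in a set of $\delta n$ vertices, so

$$\|Wf\|^2=9\kappa^2\,\mathbb E\,\mathbf 1_{I_1}^\top W\mathbf 1_{I_2}\le9\kappa^2\beta\delta n.$$

By (17),

$$\varphi(s_0)-R(S)\le\delta\big(\kappa b+C_1(9\kappa^2\beta+3\kappa/h)\big). \tag{19}$$

Choose $h$ large and then $\beta$ small, so that the right side of (18) exceeds that of (19) by a constant $3\varepsilon>0$. In the Yes case, Markov's inequality shows that the assumed algorithm returns a subspace of risk at most $R_d+2\varepsilon$ with probability at least $\varepsilon/(1+2\varepsilon)$. In the No case, every admissible subspace has risk at least $\varepsilon$ above the corresponding threshold. Repeating the algorithm and evaluating the risk to accuracy $\varepsilon/3$ distinguishes the two cases. □

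## 5 Conclusion

For bounded i.i.d. data and a loss of index $r$, any fixed factor above $1/r$ in the output dimension suffices to match the best $d$-dimensional robust fit. The algorithm uses one pass and $O(Dd)$ memory, and has expected excess risk $\tilde O(d/T)$. This gives a global guarantee for a robust incremental method of the kind sought in [7].

The guarantee concerns the risk, and does not by itself imply that the output contains an underlying inlier subspace. The constants and the exponent $13$ are not optimized, and the stated parameters are too conservative for practical use. We have not tested the method numerically. It remains open whether the same guarantee holds with the same memory when the data arrive in adversarial order.

## References

[1] Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. In *FOCS*, 2017.

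[2] R. Arora, A. Cotter, K. Livescu, and N. Srebro. Stochastic optimization for PCA and PLS. In *Allerton Conference*, 2012.

[3] K. L. Clarkson and D. P. Woodruff. Input sparsity and hardness for robust subspace approximation. In *FOCS*, 2015.

[4] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[5] A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. In *STOC*, 2007.

[6] I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas. Nearly-linear time and streaming algorithms for outlier-robust PCA. In *ICML*, 2023.

[7] J. Goes, T. Zhang, R. Arora, and G. Lerman. Robust stochastic principal component analysis. In *AISTATS*, 2014.

[8] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

[9] M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. In *NIPS*, 2014.

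[10] G. Lerman, M. B. McCoy, J. A. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. *Foundations of Computational Mathematics*, 15, 2015.

[11] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

[12] H. Lin, V. Mirrokni, and D. P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.

[13] T. Maunu, T. Zhang, and G. Lerman. A well-tempered landscape for non-convex robust subspace recovery. *Journal of Machine Learning Research*, 20, 2019.

[14] I. Mitliagkas, C. Caramanis, and P. Jain. Memory limited, streaming PCA. In *NIPS*, 2013.

[15] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[17] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. In *NIPS*, 2017.

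[18] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15, 1987.

[19] D. P. Woodruff and T. Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. arXiv:2407.03262, 2025.

[20] F. Yu, T. Zhang, and G. Lerman. A subspace-constrained Tyler's estimator and its applications to structure from motion. In *CVPR*, 2024.

[21] T. Zhang and G. Lerman. A novel M-estimator for robust PCA. *Journal of Machine Learning Research*, 15, 2014.
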